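# Choosing Covariates by the First-Stage F-Statistic Can Be as Harmful as Choosing Them by the p-Value: Limits on Design-Based LATE Inference for RCTs

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based central limit theorems for regression estimators of the local average treatment effect (LATE) fix the covariates in advance. We show that they do not extend to an analyst who, without seeing outcomes, picks the covariate set with the largest first-stage F-statistic. Fix any assignment rate and any complier share in $(0,1)$. Over regular finite populations and menus of $M\ge2$ covariate sets, the worst-case limiting coverage of a nominal $1-\alpha$ interval is exactly $(1-\alpha)^M$. This equals the worst case for a deliberate search for significance, although the instrument is randomized and F tends to infinity. We also derive the limiting distribution of the selected z-score when the effect is constant and compliance is nearly unrelated to the baseline data. In an example of this kind with $V$ uncorrelated covariates, the z-score grows like $\sqrt V$. Validity is restored if the outcome model keeps all covariates and only the treatment receipt model is selected, from a menu that includes the full set.

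## 1. Introduction

Randomized controlled trials (RCTs) with noncompliance are commonly analyzed by instrumental variables (IV) regression with baseline covariates. Schochet (2024) justifies this practice using randomization as the only source of uncertainty. He proves a finite-population central limit theorem (CLT) for the covariate-adjusted LATE estimator and gives a conservative variance estimator. He also suggests checking instrument strength with a first-stage F-statistic, and notes in his Remark 7 that the outcome and receipt models may use different covariates.

His CLT holds for each fixed covariate set. We ask how far it extends to a set chosen from the data. Consider an analyst who is blinded to outcomes and reports the specification with the strongest first stage. We call this the *F rule*. Schochet does not recommend this rule, but it appears harmless in his setting. Every specification is consistent for the same estimand, and the instrument is strong under all of them.

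We show that no selection rule has worse coverage in the worst case. There are three main findings.

1. Over regular populations and menus of $M\ge 2$ specifications, the F rule has worst-case limiting coverage of exactly $(1-\alpha)^M$ (Theorem 1). In the extremal populations, the F-statistic and the absolute conventional IV z-score rank the specifications identically. This holds in finite samples, whenever the fully adjusted first stage is positive and some noncompliance is observed.

2. The failure does not require special covariates. Given any regular covariates and untreated outcomes, and a constant effect, we assign compliance types that are nearly unrelated to these data and find the limit of the selected z-score (Theorems 2 and 3). For equally precise specifications, the rule can reproduce an explicit fraction of the bias of a deliberate search. For general menus, we bound its shortfall from a deliberate search. That bound is informative when the complier share is small.

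3. The damage comes from the IV requirement that both models share their covariates. If the outcome model keeps all covariates and the menu includes the full set, applying the rule to the receipt model alone has no first-order effect (Theorem 4).

The mechanism is simple. A covariate that predicts receipt may by chance be larger in the treatment group. Omitting it then inflates the first stage, so the F rule tends to omit it. If it also predicts the outcome, its imbalance passes into the LATE estimate.

Section 2 reviews earlier work. Section 3 treats the non-clustered RCT, and Section 4 treats blocked and clustered RCTs. Section 5 evaluates the formulas, and Section 6 gives conclusions. Proofs are in the appendix.

## 2. Related literature

Our framework is that of Schochet (2024), which combines the identification conditions of Angrist et al. (1996) with the CLTs of Li and Ding (2017). Later work gives randomization-based confidence sets for the LATE (Aronow et al., 2024) and cross-fitted adjustment with many covariates (Kakehi, 2026).

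Screening on the first stage is known to distort IV inference when instruments are weak (Hall et al., 1996; Andrews et al., 2019). For a fixed threshold, that distortion vanishes as F tends to infinity. The distortion studied here persists.

Berk et al. (2013) derive critical values that are valid after any model selection, and observe that a deliberate search for significance needs their full strength. Their example with orthogonal controls, in which the critical value has order $\sqrt V$, supplies the geometry for Theorem 3(c). Bachoc et al. (2018) relate these critical values to the expected maximum of the z-scores, which we use as a benchmark. Lu and Ding (2025) study deliberate covariate searches under a design-based model and show that rerandomization mitigates them. Our use of coefficients of order $n^{-1/2}$ follows Leeb and Pötscher (2005). Belloni et al. (2014) discuss the risk of selecting controls from a single equation in observational studies.

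The closest idea is due to Fisher (2020). He shows that an analyst who is blinded to outcomes, but can predict them and seeks a large estimate, can create bias comparable to that of an unblinded analyst. The F rule has no outcome information and no such aim. To our knowledge, its exact worst-case coverage and its limiting distribution with a strong instrument have not been derived before.

## 3. Design-based framework and results for the non-clustered RCT

Of $n$ individuals, $n^1$ are assigned to treatment ($T_i=1$) by complete randomization, and $n^0=n-n^1$ to control. Potential receipt $D_i(t)\in\{0,1\}$, potential outcomes $Y_i(t)$, and a row vector $\mathbf x_i$ of $V$ centered covariates are fixed. We observe $d_i=D_i(T_i)$ and $y_i=Y_i(T_i)$.

### 3.1. Estimand and regularity conditions

We maintain Schochet's conditions (C1) to (C5): stable unit treatment values, complete randomization, monotonicity, exclusion, and a complier share strictly between 0 and 1. Thus $C_i=D_i(1)-D_i(0)$ indicates the compliers, and $Y_i(1)=Y_i(0)$ for everyone else. The LATE, $\tau$, is the mean of $Y_i(1)-Y_i(0)$ among compliers.

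A *specification* is a set $S\subseteq\{1,\dots,V\}$. A *menu* $\mathcal M$ is a fixed collection of $M$ specifications. We hold $V$ fixed as $n\to\infty$, and call a sequence of populations *regular* if the following conditions hold.

*(R1)* $n^1/n\to p\in(0,1)$. The shares of compliers, always-takers, and never-takers converge to $\pi\in(0,1)$, $p_{11}\ge0$, and $p_{00}\ge0$.

*(R2)* The covariance matrix of $(\mathbf x_i,Y_i(1),Y_i(0),D_i(1),D_i(0))$ converges, and the covariate block of its limit is nonsingular. The largest squared distance of these vectors from their mean is $o(n)$.

*(R3)* For each $S\in\mathcal M$, the $\sqrt n$-scaled estimator below has positive asymptotic variance.

Under these conditions, Schochet's CLT applies to every specification on the menu. We call $(p,\pi,p_{11},p_{00})$ the *setting*, and define

$$q=p(1-p),\qquad \omega=(p_{11}+p\pi)(1-p_{11}-p\pi),\qquad \eta=\frac{q\pi^2}{\omega},\qquad \theta=\eta\sqrt{\frac{1-\pi}{\pi}}. \tag{1}$$

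Here $\eta$ is the limiting squared correlation between assignment and receipt. Let $\bar D_i=D_i(0)+(n^1/n)C_i$ be expected receipt. Its variance across individuals tends to $\omega-q\pi>0$, so $0<\eta<\pi$.

### 3.2. Estimators and the F rule

Let $\mathbf T$, $\mathbf d$, and $\mathbf y$ be the centered data vectors, and let $\mathbf X$ be the covariate matrix. Let $H_S$ project onto the columns in $S$, and put $Q_S=I-H_S$. The first-stage and LATE estimators are

$$\hat\pi_S=\frac{\mathbf T'Q_S\mathbf d}{\mathbf T'Q_S\mathbf T},\qquad \hat\tau_S=\frac{\mathbf T'Q_S\mathbf y}{\mathbf T'Q_S\mathbf d}. \tag{2}$$

With residuals $\hat{\mathbf e}=Q_S(\mathbf y-\hat\tau_S\mathbf d)$, Schochet's variance estimator is

$$\widehat{se}_S^2=\frac1{\hat\pi_S^2}\sum_{t\in\{1,0\}}\frac{\sum_{i:T_i=t}\hat e_i^2}{n^t(n^t-|S|n^t/n-1)}. \tag{3}$$

Put $z_S=(\hat\tau_S-\tau)/\widehat{se}_S$. The interval with critical value $c$ covers $\tau$ exactly when $|z_S|\le c$. Let $z_S^{IV}$ be the same ratio computed with the conventional IV variance, $\|\hat{\mathbf e}\|^2/\{\hat\pi_S^2(n-|S|-2)\mathbf T'Q_S\mathbf T\}$.

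The first-stage F-statistic for $T_i$ is

$$F_S=(n-|S|-2)\frac{r_S^2}{1-r_S^2},\qquad r_S^2=\frac{(\mathbf T'Q_S\mathbf d)^2}{(\mathbf T'Q_S\mathbf T)(\mathbf d'Q_S\mathbf d)}. \tag{4}$$

The F rule selects $\hat S\in\arg\max_{S\in\mathcal M}F_S$, breaking ties arbitrarily. Along regular sequences, these statistics are well defined with probability tending to one, and each $F_S$ has order $n$.

### 3.3. The sharp bound on coverage

Our first theorem is proved in Appendix B.

**Theorem 1.**

(a) For every regular sequence, every rule $\tilde S$ that selects from the menu, and every $c>0$,

$$\liminf_{n\to\infty}\Pr(|z_{\tilde S}|\le c)\ge\{2\Phi(c)-1\}^M. \tag{5}$$

(b) Suppose $\mathbf X$ has rank $V\ge2$, $\mathbf x_i=\mathbf 0$ for every noncomplier, and $Y_i(t)=\mathbf x_i\mathbf b+\tau D_i(t)$ with every $b_j\ne0$. Let the menu consist of the $V$ specifications that omit one covariate. Consider any assignment for which $\mathbf T'Q_{\{1,\dots,V\}}\mathbf d>0$ and some $d_i\ne T_i$. Then, for all $S,S'\in\mathcal M$,

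$$F_S>F_{S'}\iff|z_S^{IV}|>|z_{S'}^{IV}|.$$

(c) Fix any setting, any $M\ge2$, and any nonsingular $M\times M$ correlation matrix $\Gamma$. There are a menu of size $M$ and a regular sequence, with bounded variables and a constant effect, such that

$$(z_S)_{S\in\mathcal M}\xrightarrow{d}N(\mathbf 0,\Gamma),\qquad |z_{\hat S}|-\max_{S\in\mathcal M}|z_S|\xrightarrow{p}0.$$

For $\Gamma=I$, the coverage of the F rule converges to the right side of (5) for every $c>0$.

*Remark 1.* Part (a) is a direct application of Šidák's inequality. The new finding is that the F rule attains it. The smallest constant critical value that protects this rule over all menus of size $M$ is therefore $\Phi^{-1}\{(1+(1-\alpha)^{1/M})/2\}$. The same value protects against every rule.

*Remark 2.* When $\tau=0$ in part (b), the blinded analyst reports exactly the specification with the smallest IV p-value. Appendix B shows that $\hat\pi_S$ gives the same ranking. With equal arms, so does the F-statistic based on the design-based variance. The Anderson–Rubin statistic at the true $\tau$ also gives this ranking, so that test offers no protection here.

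### 3.4. Populations where compliance is nearly unrelated to the covariates

The populations in Theorem 1(b) are extreme, because the covariates vary only among compliers. We now take the baseline data as given and choose only the compliance types.

A *baseline sequence* is an array of centered row vectors $\boldsymbol\xi_i=(\mathbf x_i,W_i)$, where $W_i$ is the untreated outcome. We require that $\max_i\|\boldsymbol\xi_i\|^2=o(n)$ and that $n^{-1}\sum_i\boldsymbol\xi_i'\boldsymbol\xi_i\to\Sigma$, with a nonsingular covariate block. We set $Y_i(t)=W_i+\tau D_i(t)$ for a fixed $\tau$.

Choose $\mathbf a_1,\dots,\mathbf a_V,\mathbf w\in\mathbb R^{V+1}$ with Gram matrix $\Sigma$. Let $P_S$ project onto the span of $\{\mathbf a_j:j\in S\}$, and put $\mathbf u_S=\mathbf w-P_S\mathbf w$. We assume $\mathbf u_S\ne\mathbf 0$ on the menu, which is (R3).

Fix a setting. An assignment of compliance types with these limiting shares is *balanced with drift* $\mathbf v\in\mathbb R^{V+1}$ if two conditions hold.

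*(B1)* For each type, with indicator $I_i$ and limiting share $f$, we have $n^{-1}\sum_iI_i\boldsymbol\xi_i\to\mathbf 0$ and $n^{-1}\sum_iI_i\boldsymbol\xi_i'\boldsymbol\xi_i\to f\Sigma$.

*(B2)* For each covariate $j$, we have $n^{-1/2}\sum_ix_{ij}\bar D_i\to(\pi\sqrt q/\eta)\langle\mathbf a_j,\mathbf v\rangle$.

Thus the types have the same limiting baseline means and covariances, and the covariates have correlations of order $n^{-1/2}$ with expected receipt. The choice $\mathbf v=\kappa\mathbf w$ describes weak selection into treatment on the predictable part of the untreated outcome.

Let $\mathbf G$ and $\mathbf E$ be independent standard normal vectors in $\mathbb R^{V+1}$. Define $\mathbf N=(1-\eta)\mathbf G-\theta\mathbf E$ and

$$Z_S=\frac{\langle\mathbf G,\mathbf u_S\rangle}{\|\mathbf u_S\|},\qquad L_S=\|P_S(\mathbf v-\mathbf N)\|^2-(1-\eta)\|P_S\mathbf G\|^2-\eta(1-\eta)|S|. \tag{6}$$

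The next two theorems are proved in Appendices C and D.

**Theorem 2.** For every baseline sequence, setting, and $\mathbf v$, there is an assignment of types that is balanced with drift $\mathbf v$. Every such sequence is regular, and jointly over the menu,

$$z_S\xrightarrow{d}Z_S,\qquad(1-\eta)^2(F_S-F_\emptyset)\xrightarrow{d}L_S.$$

Almost surely, $L_S$ has a unique maximizer $S^*$ on the menu, and $z_{\hat S}\xrightarrow{d}Z_{S^*}$.

Let $m=E\max_{S\in\mathcal M}Z_S$, the mean limiting z-score of a deliberate one-sided search.

**Theorem 3.** In Theorem 2, take $\mathbf v=\kappa\mathbf w$.

(a) *Equally precise specifications.* Let $\mathcal M_0$ be the set of specifications on the menu that minimize $\|\mathbf u_S\|$. As $\kappa\to\infty$,

$$Z_{S^*}\xrightarrow{d}\rho\max_{S\in\mathcal M_0}Z_S+\sqrt{1-\rho^2}\,\varepsilon,\qquad\rho=\frac{1-\eta}{\sqrt{(1-\eta)^2+\theta^2}}, \tag{7}$$

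where $\varepsilon$ is an independent standard normal variable.

(b) *General menus.* Let $B=\max_S\|\mathbf u_S\|/\min_S\|\mathbf u_S\|$ and $\zeta=\eta+\theta$, and put

$$\Delta(s)=1+2s+\sqrt{2\log\{1+(m+1)\log B\}}+6\sqrt\zeta\,(\sqrt{V+1}+s).$$

There is a $\kappa\ge0$ such that, for every $s>0$ with $\Delta(s)<m$,

$$\Pr\{Z_{S^*}\ge m-\Delta(s)\}\ge1-4e^{-s^2/2}. \tag{8}$$

In the other direction, $\Pr(\max_S|Z_S|>m+s)\le2e^{-s^2/2}$ for all $s>0$.

(c) *All subsets of uncorrelated covariates.* Let the $\mathbf a_j$ be orthonormal, with $\|\mathbf w\|=1$ and $\langle\mathbf a_j,\mathbf w\rangle=R/\sqrt V$ for a fixed $R\in(0,1)$. Let the menu contain all subsets, and take $\kappa=b\sqrt V/R$ for a fixed $b>0$. In every setting, as $V\to\infty$,

$$\frac{Z_{S^*}}{\sqrt V}\xrightarrow{p}\frac{R\mu}{\sqrt{1-R^2+R^2\nu}}>0. \tag{9}$$

Here $\nu=\Pr(O)$ and $\mu=E(G_1\mathbb 1_O)$, where $G_1$ and $E_1$ are independent standard normals and

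$$O=\{(b-(1-\eta)G_1+\theta E_1)^2<(1-\eta)(G_1^2+\eta)\}.$$

*Remark 3.* In part (b), $B$ is the ratio of the largest to the smallest standard error, and $\zeta\le\pi+\sqrt{\pi(1-\pi)}$. Suppose $m$ has order $\sqrt V$ and $B$ is bounded. Then $Z_{S^*}/m\xrightarrow{p}1$ as $V\to\infty$ and $\pi\to0$, so the F rule matches a deliberate search on the same baseline data. Parts (a) and (c) do not require a small complier share.

*Remark 4.* In part (c), the limiting coverage tends to zero as $V$ grows, for any fixed $R^2>0$. The covariates explain a share of about $b^2V/\{(1-\eta)F_\emptyset\}$ of the variance of receipt through its expected value. The harmful populations thus have a receipt $R^2$ of order $V/F$.

### 3.5. Selecting only the receipt model

Following Schochet's Remark 7, let $\hat\tau_{S,S'}$ divide the intention-to-treat estimator adjusted for $S$ by $\hat\pi_{S'}$. Its standard error is computed as in (3), using $\hat\pi_{S'}$. The residual is the outcome-model residual minus $\hat\tau_{S,S'}$ times the receipt-model residual. Let $z_{S,S'}$ be the resulting z-score, and write $\mathcal V=\{1,\dots,V\}$. The following result is proved in Appendix E.

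**Theorem 4.** Consider any regular sequence, with possibly heterogeneous effects, and any menu that contains $\mathcal V$. Then $z_{\mathcal V,\hat S}-z_{\mathcal V}\xrightarrow{p}0$. Hence $\liminf_n\Pr(|z_{\mathcal V,\hat S}|\le c)\ge2\Phi(c)-1$ for every $c>0$.

## 4. Extensions to blocked and clustered designs

### 4.1. Blocked RCTs

When each site selects its own covariates, the biases accumulate while the pooled standard error shrinks. Consider $h$ independently randomized blocks, each a copy of a population from Theorem 2 with drift $\kappa\mathbf w$. Each block fits its own regressions and applies the F rule. The estimates are pooled with equal weights, which here are also the complier-count weights. Let $z_{Pooled}$ use the standard error $h^{-1}(\sum_{k=1}^h\widehat{se}_k^2)^{1/2}$.

**Corollary 1.** Suppose $\|\mathbf u_S\|$ is constant on the menu and $\rho m\sqrt h>c$. Then

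$$\limsup_{\kappa\to\infty}\ \limsup_{n\to\infty}\ \Pr(|z_{Pooled}|\le c)\le\exp\{-(\rho m\sqrt h-c)^2/2\}.$$

We have $m>0$ whenever two of the $\mathbf u_S$ differ. A choice between just two equally predictive covariates can therefore make coverage arbitrarily small when there are enough blocks.

### 4.2. Clustered RCTs

Replace each individual by a cluster of identical individuals, with a common cluster size. The analysis of cluster averages is then the analysis of Section 3. The examples in Theorems 1 to 3 therefore also apply to clustered RCTs analyzed at the cluster level.

## 5. Numerical illustration

The figures in this section are evaluations of the limiting formulas, not simulation results. By Theorem 1, the worst-case coverage of a 95 percent interval is .90, .77, .60, and .36 for $M=2,5,10$, and $20$.

Table 1 evaluates (7) for a less extreme case. The analyst keeps half of $V$ uncorrelated, equally predictive covariates, which jointly have $R^2=.4$. Then $m$ is $\sqrt{R^2/\{V(1-R^2/2)\}}$ times the expected sum of the largest $V/2$ of $V$ independent standard normals. The first two rows use receipt rates from Schochet's simulations, and the third uses those of his voucher study.

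**Table 1.** Mean of the limiting z-score in (7), for $p=.5$

| Receipt rate (control, treatment) | $\eta$ | $\rho$ | $V=10$ | $V=20$ |
|---|---|---|---|---|
| (.20, .50) | .10 | .99 | .81 | 1.20 |
| (.20, .70) | .25 | .95 | .78 | 1.15 |
| (.07, .80) | .54 | .81 | .67 | .98 |
| Deliberate search ($m$) | | | .83 | 1.21 |

## 6. Conclusions

The requirement of fixed covariates in the design-based CLT for the LATE cannot be weakened to outcome-blind selection. Maximizing the first-stage F-statistic has the same worst-case coverage as searching for significance, at every complier share in $(0,1)$. Large distortions also arise with constant effects and nearly identical compliance types. Study protocols should therefore fix the covariates in the outcome model, even when analysts are blinded to outcomes.

These findings concern maximizing F. Checking one prespecified model against a fixed threshold is asymptotically harmless under (R1). Also, the bound $(1-\alpha)^M$ is sharp over menus of size $M$, and a particular menu may do better. The exact worst case for a given menu and a given complier share remains open.

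## Appendix: Theorem Proofs

### A. Preliminary results

We use three published results.

*Finite-population CLT* (Li and Ding, 2017, Theorem 5 and Proposition 3). Let $n^1/n\to p\in(0,1)$. Let $\boldsymbol\psi_i$ be fixed, centered vectors whose covariance matrix tends to $\Omega$, with $\max_i\|\boldsymbol\psi_i\|^2=o(n)$. Then $(nq)^{-1/2}\sum_iT_i\boldsymbol\psi_i\xrightarrow{d}N(\mathbf 0,\Omega)$. The sample covariance matrix in each arm tends to $\Omega$ in probability.

*Šidák's inequality* (Šidák, 1967). A centered normal vector satisfies $\Pr(\max_k|Z_k|\le c)\ge\prod_k\Pr(|Z_k|\le c)$.

*Gaussian concentration* (Boucheron et al., 2013, Theorem 5.5). If $f$ is a 1-Lipschitz function of a standard normal vector, then $Ee^{\lambda(f-Ef)}\le e^{\lambda^2/2}$ for all real $\lambda$. Hence each tail of $f-Ef$ beyond $s$ has probability at most $e^{-s^2/2}$. Also, the maximum of $J$ such centered variables has mean at most $\sqrt{2\log J}$.

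We next linearize the estimators, as in Schochet (2024). The covariance of $Y_i(1)-Y_i(0)$ with $C_i$ is $\tau$ times the variance of $C_i$, so $\tau$ converges under (R1) and (R2).

Let $\boldsymbol\beta_S$ and $\boldsymbol\gamma_S$ be the limiting coefficients from regressing $pY_i(1)+(1-p)Y_i(0)$ and $\bar D_i$ on the covariates in $S$, padded with zeros. Let $W_i(t)$ be the centered value of $Y_i(t)-\tau D_i(t)$. The centering constant is the same for both $t$. For a fixed pair $(S,S')$, put

$$U_i(t)=W_i(t)-\mathbf x_i(\boldsymbol\beta_S-\tau\boldsymbol\gamma_{S'}),\qquad U_i=(1-p)U_i(1)+pU_i(0).$$

The fitted slopes are continuous functions of the within-arm covariances, so they converge in probability to $\boldsymbol\beta_S$ and $\boldsymbol\gamma_{S'}$. The difference in covariate means between arms is $O_p(n^{-1/2})$. Therefore $\hat\pi_{S'}\xrightarrow{p}\pi$ and

$$\hat\pi_{S'}(\hat\tau_{S,S'}-\tau)=\frac1{nq}\sum_iT_iU_i+o_p(n^{-1/2}).$$

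Write Var for a limiting population variance. Convergence of the within-arm covariances also gives

$$nq\,\hat\pi_{S'}^2\,\widehat{se}^2\xrightarrow{p}\sigma^2=(1-p)\operatorname{Var}U(1)+p\operatorname{Var}U(0)\ge\operatorname{Var}U,$$

where the inequality follows from convexity. Whenever $\sigma>0$, we obtain

$$z_{S,S'}=\frac1{\sigma\sqrt{nq}}\sum_iT_iU_i+o_p(1). \tag{A.1}$$

Condition (R3) says that $\operatorname{Var}U>0$ when $S=S'\in\mathcal M$. So the $z_S$ have a joint centered normal limit with variances in $(0,1]$.

With a constant effect and $S=S'$, both $U_i(1)$ and $U_i(0)$ equal the residual of the untreated outcome on the covariates in $S$. The limit is then $(Z_S)$ in (6). In this case $\|\hat{\mathbf e}\|^2/n\xrightarrow{p}\sigma^2$ and $\mathbf T'Q_S\mathbf T/n\xrightarrow{p}q$, so $z_S-z_S^{IV}\xrightarrow{p}0$.

### B. Proof of Theorem 1

*Part (a).* We have $|z_{\tilde S}|\le\max_S|z_S|$. Apply Šidák's inequality to the joint limit in Appendix A.

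*Part (b).* Write $H$ and $Q$ for the full specification, and use the subscript $k$ for the specification that omits covariate $k$.

For compliers $T_i=d_i$, and for everyone else $\mathbf x_i=\mathbf 0$. Since the columns of $\mathbf X$ are centered, $\mathbf X'\mathbf T=\mathbf X'\mathbf d$. Hence $H\mathbf T=H\mathbf d$.

Put $A=\mathbf T'Q\mathbf d>0$, and define

$$\delta_T=\mathbf T'Q\mathbf T-A=\mathbf T'\mathbf T-\mathbf T'\mathbf d,\qquad\delta_d=\mathbf d'Q\mathbf d-A=\mathbf d'\mathbf d-\mathbf T'\mathbf d.$$

The ratio $\mathbf T'\mathbf d/\mathbf T'\mathbf T$ is the difference in receipt rates between arms. It is below 1 because some $d_i\ne T_i$, so $\delta_T>0$. The ratio $\mathbf T'\mathbf d/\mathbf d'\mathbf d$ is also a difference of two proportions, so $\delta_d\ge0$.

We have $Q_k=Q+\mathbf f_k\mathbf f_k'$ for a unit vector $\mathbf f_k$ in the column space of $\mathbf X$. Hence $\mathbf f_k'\mathbf T=\mathbf f_k'\mathbf d$. Put $g_k=(\mathbf f_k'\mathbf T)^2$ and $A_k=A+g_k$. Then

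$$\mathbf T'Q_k\mathbf d=A_k,\qquad\mathbf T'Q_k\mathbf T=A_k+\delta_T,\qquad\mathbf d'Q_k\mathbf d=A_k+\delta_d,$$

and so

$$r_k^2=\frac{A_k}{A_k+\delta_T}\cdot\frac{A_k}{A_k+\delta_d}<1. \tag{B.1}$$

This is strictly increasing in $g_k$. All specifications have $df=n-V-1$ degrees of freedom, so $F_k$ is a strictly increasing function of $g_k$, the same for every $k$.

Next, $Q_k\mathbf X\mathbf b=\lambda_k\mathbf f_k$ with $\lambda_k\ne0$, because $b_k\ne0$. Substituting into (2) gives

$$\hat\tau_k-\tau=\frac{\lambda_k\mathbf f_k'\mathbf T}{A_k},\qquad\hat{\mathbf e}=\frac{\lambda_k}{A_k}\{A\mathbf f_k-(\mathbf f_k'\mathbf T)Q\mathbf d\}.$$

The two terms in braces are orthogonal. It follows that

$$(z_k^{IV})^2=df\cdot\frac{g_k}{A^2+(A+\delta_d)g_k}\cdot\frac{A_k}{A_k+\delta_T}\cdot A_k. \tag{B.2}$$

Each of the last three factors is strictly increasing in $g_k$. This proves (b).

For Remark 2, note that $\hat\pi_k=A_k/(A_k+\delta_T)$, and that the Anderson–Rubin statistic at $\tau$ is $df\cdot g_k/(A+\delta_T)$. With equal arms, the design-based F-statistic is

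$$\frac{nF_k}{4(A_k+\delta_T)}=\frac{n\cdot df}4\cdot\frac{A_k}{A_k+\delta_T}\cdot\frac{A_k}{A_k(\delta_T+\delta_d)+\delta_T\delta_d}.$$

All three are strictly increasing in $g_k$.

*Part (c).* Take $V=M$ and the menu in (b). Split the compliers into groups of size $2^M$. Within each group, assign the covariates $\mathbf s\Gamma^{-1/2}/\sqrt\pi$, where $\mathbf s$ runs over the row vectors in $\{-1,1\}^M$. Give zero covariates to noncompliers and to the fewer than $2^M$ leftover compliers. Set $Y_i(t)=\sum_jx_{ij}+\tau D_i(t)$.

The covariates are centered and bounded, and their covariance tends to $\Gamma^{-1}$. The limiting residual for specification $k$ is the residual of covariate $k$ on the others. This is $(\mathbf x_i\Gamma)_k$, because that combination has coefficient 1 on covariate $k$ and is uncorrelated with the rest in the limit. These residuals have limiting covariance $\Gamma$. Thus the sequence is regular and $(z_k)\xrightarrow{d}N(\mathbf 0,\Gamma)$.

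We have $A/n\xrightarrow{p}q\pi>0$, and the difference in receipt rates tends to $\pi<1$. So (b) applies with probability tending to one, and then $|z^{IV}_{\hat S}|=\max_k|z_k^{IV}|$. The result follows because $z_k-z_k^{IV}\xrightarrow{p}0$ for each $k$. ∎

### C. Proof of Theorem 2

*Existence.* Draw the types independently with probabilities $(\pi,p_{11},p_{00})$. The type shares and the averages in (B1) converge in probability by Chebyshev's inequality. For the second moments, this uses

$$n^{-2}\sum_i\|\boldsymbol\xi_i\|^4\le O(1)\max_i\|\boldsymbol\xi_i\|^2/n\to0.$$

By the Lindeberg CLT, $n^{-1/2}\sum_i\mathbf x_i\bar D_i$ has a centered normal limit. Its covariance is $\omega-q\pi$ times the covariate block of $\Sigma$, so every open ball has positive limiting probability.

Hence, for every $\epsilon>0$ and all large $n$, some assignment of types meets all the targets to within $\epsilon$. Letting $\epsilon$ decrease slowly with $n$ gives the required fixed sequence. Any sequence satisfying (B1) is regular, because the covariances of $\boldsymbol\xi_i$ with $D_i(1)$ and $D_i(0)$ tend to zero.

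*Limit.* Since $d_i=\bar D_i+(T_i-n^1/n)C_i$,

$$\sum_ix_{ij}d_i=\sum_ix_{ij}\bar D_i+\sum_i(T_i-n^1/n)C_ix_{ij}.$$

Apply the finite-population CLT to the centered vectors $(\boldsymbol\xi_i,C_i\boldsymbol\xi_i)$. By (B1), their limiting covariance has diagonal blocks $\Sigma$ and $\pi\Sigma$, and off-diagonal blocks $\pi\Sigma$. Together with (B2), this gives

$$\frac{(\mathbf X'\mathbf T)_j}{\sqrt{nq}}\xrightarrow{d}\langle\mathbf a_j,\mathbf G\rangle,\qquad\frac{(\mathbf X'\mathbf d)_j}{\sqrt{nq}}\xrightarrow{d}\langle\mathbf a_j,\mathbf K\rangle,\qquad\mathbf K=\frac\pi\eta\mathbf v+\pi\mathbf G+\sqrt{\pi(1-\pi)}\,\mathbf E.$$

By (A.1), this convergence holds jointly with $z_S\xrightarrow{d}Z_S$. Consequently,

$$(\mathbf T'H_S\mathbf T,\ \mathbf T'H_S\mathbf d,\ \mathbf d'H_S\mathbf d)\xrightarrow{d}q\,(\|P_S\mathbf G\|^2,\ \langle P_S\mathbf G,\mathbf K\rangle,\ \|P_S\mathbf K\|^2).$$

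Also, $n^{-1}(\mathbf T'\mathbf T,\mathbf T'\mathbf d,\mathbf d'\mathbf d)\xrightarrow{p}(q,q\pi,\omega)$. Expanding the logarithm of $r_S^2$ in (4) gives

$$n\log\frac{r_S^2}{r_\emptyset^2}\xrightarrow{d}\Lambda_S=\|P_S\mathbf G\|^2-\frac2\pi\langle P_S\mathbf G,\mathbf K\rangle+\frac\eta{\pi^2}\|P_S\mathbf K\|^2.$$

Now $r_\emptyset^2\xrightarrow{p}\eta$, and the derivative of $\log\{r^2/(1-r^2)\}$ with respect to $\log r^2$ is $1/(1-r^2)$. Including the degrees of freedom, we find that $n\log(F_S/F_\emptyset)\xrightarrow{d}\Lambda_S/(1-\eta)-|S|$. Since $F_\emptyset/n\xrightarrow{p}\eta/(1-\eta)$,

$$(1-\eta)^2(F_S-F_\emptyset)\xrightarrow{d}\eta\Lambda_S-\eta(1-\eta)|S|.$$

Completing the square gives $\eta\Lambda_S=\|P_S(\eta\mathbf K/\pi-\mathbf G)\|^2-(1-\eta)\|P_S\mathbf G\|^2$. Because $\eta\mathbf K/\pi-\mathbf G=\mathbf v-\mathbf N$, the limit is $L_S$.

For $S\ne S'$, the difference $L_S-L_{S'}$ is a polynomial in $(\mathbf G,\mathbf E)$. Its quadratic part in $\mathbf E$ is $\theta^2\mathbf E'(P_S-P_{S'})\mathbf E$, which is not identically zero. Ties therefore have probability zero, and the continuous mapping theorem gives $z_{\hat S}\xrightarrow{d}Z_{S^*}$. ∎

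### D. Proofs of Theorem 3 and Corollary 1

Put $k_S=\kappa\|\mathbf u_S\|$ and $N_S=\langle\mathbf N,\mathbf u_S\rangle/\|\mathbf u_S\|$. We have $P_S\mathbf w=\mathbf w-\mathbf u_S$ and $\|P_S\mathbf w\|^2=\|\mathbf w\|^2-\|\mathbf u_S\|^2$. So, apart from a term that does not depend on $S$, $L_S$ equals $\Psi_S+\Upsilon_S$, where

$$\Psi_S=2k_SN_S-k_S^2=N_S^2-(N_S-k_S)^2, \tag{D.1}$$

$$\Upsilon_S=\|P_S\mathbf N\|^2-\|P_S\mathbf G\|^2+\eta\{\|P_S\mathbf G\|^2-(1-\eta)|S|\}. \tag{D.2}$$

*Part (a).* The term $\Upsilon_S$ does not involve $\kappa$. Almost surely, one vector $\mathbf u^\dagger$ uniquely maximizes $\langle\mathbf N,\mathbf u\rangle$ among the distinct vectors in $\{\mathbf u_S:S\in\mathcal M_0\}$. Comparing first the $\kappa^2$ terms and then the $\kappa$ terms in (D.1) shows that $\mathbf u_{S^*}=\mathbf u^\dagger$ for all large $\kappa$.

Let $\tilde{\mathbf N}$ be $\mathbf N$ rescaled to be standard normal. We can write $\mathbf G=\rho\tilde{\mathbf N}+\sqrt{1-\rho^2}\,\tilde{\mathbf E}$, where $\tilde{\mathbf E}$ is standard normal and independent of $\mathbf N$. Since $\mathbf u^\dagger$ depends only on $\mathbf N$, taking the inner product with $\mathbf u^\dagger/\|\mathbf u^\dagger\|$ gives (7).

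*Part (b).* The upper bound follows from Gaussian concentration applied to $\max_SZ_S$ and $\max_S(-Z_S)$.

For the lower bound, we first choose $\kappa$. Group the specifications by placing $\log\|\mathbf u_S\|$ in intervals of length $1/(m+1)$. There are at most $J=1+(m+1)\log B$ nonempty groups. Choose the group whose maximum of $Z_S$ has the largest mean, and call that mean $m_*\in[0,m]$. Gaussian concentration gives

$$m_*\ge m-\sqrt{2\log J}.$$

Choose $\kappa$ so that the largest $k_S$ in this group equals $m_*$. Every member of the group then has

$$m_*\ge k_S\ge m_*e^{-1/(m+1)}\ge m_*-1.$$

Let $S^\circ$ maximize $Z_S$ within this group, and put $\ell=\sqrt{V+1}+s$. With probability at least $1-4e^{-s^2/2}$,

$$\|\mathbf G\|\le\ell,\qquad\|\mathbf E\|\le\ell,\qquad|Z_{S^\circ}-m_*|\le s.$$

We work on this event. Since $\Delta(s)<m\le\sqrt{V+1}$, we have $\zeta<1$. Also $\theta\le\sqrt{\pi(1-\pi)}\le1/2$. Hence $\|\mathbf N-\mathbf G\|\le\zeta\ell$ and $\|\mathbf N\|+\|\mathbf G\|\le5\ell/2$. For every $S$, it follows that

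$$|N_S-Z_S|\le\zeta\ell,\qquad|\Upsilon_S|\le\tfrac52\zeta\ell^2+\eta\ell^2\le\tfrac72\zeta\ell^2.$$

Put $b_1=m_*-s-\zeta\ell$ and $b_2=1+s+\zeta\ell+\sqrt{7\zeta}\,\ell$. Because $3\zeta+\sqrt{7\zeta}\le6\sqrt\zeta$,

$$b_1-b_2-\zeta\ell\ge m-\Delta(s)>0.$$

We have $N_{S^\circ}\ge b_1$ and $|N_{S^\circ}-k_{S^\circ}|\le1+s+\zeta\ell$. Since $L_{S^*}\ge L_{S^\circ}$,

$$\Psi_{S^*}\ge\Psi_{S^\circ}-7\zeta\ell^2\ge b_1^2-b_2^2\ge(b_1-b_2)^2>0.$$

The first form in (D.1) now gives $N_{S^*}>0$, and the second gives $N_{S^*}\ge b_1-b_2$. Therefore $Z_{S^*}\ge b_1-b_2-\zeta\ell\ge m-\Delta(s)$.

*Part (c).* Use an orthonormal basis $\mathbf a_0,\mathbf a_1,\dots,\mathbf a_V$ with $\langle\mathbf a_0,\mathbf w\rangle=\sqrt{1-R^2}$. In these coordinates,

$$L_S=\sum_{j\in S}\big[\{b-(1-\eta)G_j+\theta E_j\}^2-(1-\eta)(G_j^2+\eta)\big].$$

Covariate $j$ is omitted exactly when its summand is negative. These events, $O_j$, are independent copies of $O$. Thus

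$$Z_{S^*}=\frac{\sqrt{1-R^2}\,G_0+RV^{-1/2}\sum_jG_j\mathbb 1_{O_j}}{\sqrt{1-R^2+R^2V^{-1}\sum_j\mathbb 1_{O_j}}},$$

and the law of large numbers gives the limit in (9).

It remains to show that $\mu>0$. Given $G_1=g$, the event $O$ places a normal variable with mean $b-(1-\eta)g$ and variance $\theta^2>0$ in a symmetric interval. That interval is the same for $g$ and $-g$. For $g>0$, we have $|b-(1-\eta)g|<|b+(1-\eta)g|$. Hence $\Pr(O\mid G_1=g)>\Pr(O\mid G_1=-g)$, and so $\mu>0$. ∎

*Proof of Corollary 1.* All specifications and blocks have the same limiting scaled standard error. As $n\to\infty$, $z_{Pooled}$ therefore converges to $h^{-1/2}$ times a sum of $h$ independent copies of $Z_{S^*}$. As $\kappa\to\infty$, each copy converges to the variable in (7). The resulting scaled sum is a 1-Lipschitz function of a standard normal vector, with mean $\rho m\sqrt h$. Gaussian concentration and the portmanteau theorem give the bound. ∎

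### E. Proof of Theorem 4

By the finite-population CLT and the convergence of the within-arm covariances,

$$r_S^2\xrightarrow{p}\frac{q\pi^2}{\omega-\operatorname{Var}(\mathbf x\boldsymbol\gamma_S)}.$$

This limit is at most $\pi<1$, because $\operatorname{Var}(\mathbf x\boldsymbol\gamma_S)\le\operatorname{Var}\bar D=\omega-q\pi$. So $F_S/n$ converges in probability to a strictly increasing function of

$$\operatorname{Var}(\mathbf x\boldsymbol\gamma_S)=\operatorname{Var}(\mathbf x\boldsymbol\gamma_{\mathcal V})-\operatorname{Var}\{\mathbf x(\boldsymbol\gamma_{\mathcal V}-\boldsymbol\gamma_S)\}.$$

Since $\mathcal V$ is on the menu and the covariate covariance is nonsingular, $\Pr(\boldsymbol\gamma_{\hat S}=\boldsymbol\gamma_{\mathcal V})\to1$.

For each fixed $S'$ with $\boldsymbol\gamma_{S'}=\boldsymbol\gamma_{\mathcal V}$, the pairs $(\mathcal V,S')$ and $(\mathcal V,\mathcal V)$ have the same $U_i$ and the same $\sigma>0$ in (A.1). Thus $z_{\mathcal V,S'}-z_{\mathcal V}\xrightarrow{p}0$. There are finitely many such $S'$, so the same holds for $\hat S$. The coverage statement follows because $z_{\mathcal V}$ has a centered normal limit with variance at most 1. ∎
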